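# A short proof that range restricted GMRES finds the minimal norm least-squares solution of a range symmetric system

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calvetti, Lewis and Reichel [Linear Algebra Appl. 316 (2000) 157–169] showed that, for a range symmetric matrix and any right-hand side, the range restricted GMRES method with zero initial guess ends, in exact arithmetic, at the least-squares solution of minimal norm. A shorter proof is given, in which this solution is read off from the linear relation that causes the method to break down. The proof uses no auxiliary lemma, rank argument, matrix decomposition or generalized inverse. It also yields an explicit formula for the solution and the first step at which the solution is reached.

*AMS classification:* 65F10; 65F20

*Keywords:* Krylov methods; Inconsistent systems; Range symmetric matrices

## 1. Introduction

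Consider a linear system of equations

$$Ax=b,\qquad A\in\mathbb{R}^{n\times n},\quad x,b\in\mathbb{R}^n, \tag{1.1}$$

which may be singular and inconsistent, and define the Krylov spaces

$$\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\},\qquad \mathcal K_k^*=\operatorname{span}\{Ab,A^2b,\dots,A^kb\},$$

with $\mathcal K_0=\mathcal K_0^*=\{0\}$. Started from $x_0=0$, the GMRES method of Saad and Schultz [10] minimizes the residual norm over $\mathcal K_k$. The range restricted GMRES (RRGMRES) method of Calvetti, Lewis and Reichel [2] instead chooses $x_k\in\mathcal K_k^*$ so that

$$\|b-Ax_k\|=\min_{x\in\mathcal K_k^*}\|b-Ax\|. \tag{1.2}$$

The RRGMRES method *breaks down at step $m+1$* if $m\geqslant 0$ is the smallest integer for which $Ab,\dots,A^{m+1}b$ are linearly dependent. Its final iterate is then $x_m$. Clearly $m\leqslant n$.

The main theorem of [2], Theorem 3.2 there, states that $x_m$ is the minimal norm least-squares solution $x^\dagger$ of (1.1) whenever $A$ is *range symmetric*, i.e., whenever $A$ and $A^{\mathrm T}$ have the same range. The proof in [2] starts with a lemma on the dimension of $A\mathcal K_m^*$ and compares dimensions to obtain $A\mathcal K_m^*=\mathcal K_m^*$. It then solves two successive equations in this space and appeals to the characterization of $x^\dagger$ by the normal equations.

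The theorem can also be assembled from other results. The quickest way is to quote that the Moore–Penrose and Drazin inverses of a range symmetric matrix agree, and that the Drazin inverse is a polynomial in the matrix; see Du, Fan and Wang [4, Section 2] and Ipsen and Meyer [7]. The work then lies in proving these two facts. Another way starts from the theorem of Brown and Walker [1, Theorem 2.4] that GMRES finds a least-squares solution when $A$ is range symmetric, which Hayami and Sugihara [6] reprove by an orthogonal block decomposition. One then removes the null space component of that solution as in [4, Theorem 3]. Sugihara and Hayami [11, Appendices A and B] also present a convergence theory for RRGMRES; we have not been able to compare it with the argument below.

The present proof needs none of these intermediate results. The relation at breakdown provides a vector $r=b+c_1Ab+\dots+c_mA^mb$ with $Ar=0$. Rewriting $r$ as $r-c_1Ar$ cancels the term in $Ab$ and exhibits $r$ as the residual of a vector in $\mathcal K_m^*$. The Pythagorean theorem does the rest.

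Two ideas in this argument have precedents. Normalizing a polynomial relation by its lowest coefficient is classical; Ipsen and Meyer [7] do so with the minimal polynomial. Correcting a least-squares solution by a multiple of its residual is the refinement of Liu, Milzarek and Roosta [8] for MINRES, extended to GMRES in [4]; see also Forsgren and Odland [5] for symmetric matrices. In [4,8] the correction is applied to a vector already known to be a least-squares solution. Here the multiple is taken directly from the relation at breakdown, so that existence and minimality are established together.

Section 2 contains the complete proof. The later sections are supplements: Section 3 recovers the results of [1,4] just mentioned, Section 4 treats matrices that need not be range symmetric, and Section 5 concludes.

As in [2], arithmetic is exact and $x_0=0$. We write $\mathcal R(A)$ and $\mathcal N(A)$ for the range and null space of $A$, and $\|\cdot\|$ for the Euclidean norm.

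## 2. The RRGMRES method for range symmetric matrices

The following statement contains [2, Theorem 3.2].

**Theorem 2.1.** *Let $\mathcal R(A)=\mathcal R(A^{\mathrm T})$ and $b\in\mathbb R^n$. Suppose that $Ab,\dots,A^{m+1}b$ are linearly dependent, as they are when RRGMRES breaks down at step $m+1$. Then (1.2) with $k=m$ has exactly one solution, and it is the minimal norm least-squares solution of (1.1).*

**Proof.** Since $\mathcal N(A)$ is orthogonal to the rows of $A$, the hypothesis gives

$$\mathcal N(A)\perp\mathcal R(A). \tag{2.1}$$

Divide a nontrivial linear relation among $Ab,\dots,A^{m+1}b$ by its first nonzero coefficient. It takes the form $A^jr=0$, where $j\geqslant1$ and

$$r=b+c_1Ab+\dots+c_mA^mb. \tag{2.2}$$

If $j\geqslant2$, then $A^{j-1}r$ lies in both spaces in (2.1) and so vanishes. Repeating this gives $Ar=0$. Hence, with $c_{m+1}=0$,

$$r=r-c_1Ar=b-Ax,\qquad\text{where}\quad x=\sum_{i=1}^m(c_1c_i-c_{i+1})A^ib\in\mathcal K_m^*. \tag{2.3}$$

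As $r\in\mathcal N(A)$, (2.1) yields $\|b-A(x+u)\|^2=\|r\|^2+\|Au\|^2$ for every $u\in\mathbb R^n$. The least-squares solutions are therefore the vectors $x+u$ with $u\in\mathcal N(A)$. By (2.1) again, $x$ is the only one in $\mathcal R(A)\supseteq\mathcal K_m^*$, so it is the only solution of (1.2). Finally, $\|x+u\|^2=\|x\|^2+\|u\|^2$ for $u\in\mathcal N(A)$, so $x=x^\dagger$. $\square$

Consistent and inconsistent systems are handled together, and the case $Ab=0$ is covered by $m=0$, $r=b$, $x=0$. The earlier iterates are unique too: two solutions of (1.2) have the same image under $A$, namely the orthogonal projection of $b$ onto $A\mathcal K_k^*$, so their difference lies in both spaces in (2.1).

**Example 2.1.** Let

$$A=\begin{pmatrix}1&1&0\\0&1&0\\0&0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\\1\end{pmatrix}.$$

This matrix is range symmetric but not normal, and the system is inconsistent. The relation at breakdown is $Ab-2A^2b+A^3b=0$, so $c_1=-2$ and $c_2=1$. Formulas (2.2) and (2.3) give $r=(0,0,1)^{\mathrm T}$ and $x^\dagger=3Ab-2A^2b=(-1,1,0)^{\mathrm T}$.

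Formula (2.3) also determines when the solution is first reached.

**Corollary 2.2.** *Let $A$ be range symmetric, let RRGMRES break down at step $m+1$ with $m\geqslant1$, and let $c_1$ be as in (2.2). The smallest $k$ with $x_k=x^\dagger$ is $m$ if $c_1\neq0$, and $m-1$ if $c_1=0$.*

**Proof.** By uniqueness of the iterates, $x_k=x^\dagger$ exactly when $x^\dagger\in\mathcal K_k^*$. The vectors $Ab,\dots,A^mb$ are independent, so $Ar=0$ forces $c_m\neq0$. If $c_1\neq0$, the coefficient of $A^mb$ in (2.3) is $c_1c_m\neq0$. If $c_1=0$, then $m\geqslant2$, that coefficient vanishes, and the coefficient of $A^{m-1}b$ is $-c_m\neq0$. $\square$

## 3. The GMRES method for range symmetric matrices

The same vector $r$ gives, for $x_0=0$, the sufficiency part of [1, Theorem 2.4] and the correction formula of [4, Theorem 3].

**Corollary 3.1.** *Let $A$ be range symmetric, let RRGMRES break down at step $m+1$, and let $r$ and the $c_i$ be as in (2.2). Then the $m$th GMRES iterate is*

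$$y=-(c_1b+c_2Ab+\dots+c_mA^{m-1}b).$$

*It is a least-squares solution of (1.1) with residual $r$, and $x^\dagger=y+c_1r$. If $r\neq0$, then $c_1=-r^{\mathrm T}y/r^{\mathrm T}r$.*

**Proof.** By (2.2), $b-Ay=r$, so $y\in\mathcal K_m$ is a least-squares solution. It is the only minimizer in $\mathcal K_m$ because $Ab,\dots,A^mb$ are independent. Comparing coefficients with (2.3) gives $x^\dagger=y+c_1r$, and the last claim follows from $r^{\mathrm T}x^\dagger=0$. $\square$

## 4. Matrices that need not be range symmetric

The hypothesis of Theorem 2.1 cannot be weakened if all right-hand sides are admitted. Brown and Walker [1] proved the analogous fact for GMRES.

**Proposition 4.1.** *If RRGMRES produces a least-squares solution of (1.1) for every $b$, then $A$ is range symmetric.*

**Proof.** For $b\in\mathcal N(A)$ the method returns $0$, which is a least-squares solution only if $b\perp\mathcal R(A)$. Thus $\mathcal R(A)\subseteq\mathcal N(A)^\perp=\mathcal R(A^{\mathrm T})$, and the two ranges have equal dimension. $\square$

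For a particular $b$, Theorems 2.2 and 3.3 of [2] replace range symmetry by a condition on the rank. These criteria also have a direct proof.

**Proposition 4.2.** *Let $A\in\mathbb R^{n\times n}$ have rank $m-1$.*

(i) *If $\dim\mathcal K_m=m$, then every GMRES iterate at step $m-1$ or $m$ is a least-squares solution of (1.1).*

(ii) *If $\dim A\mathcal K_m^*=m-1$, then every RRGMRES iterate at step $m$ is a least-squares solution of (1.1).*

**Proof.** In (i), the $m-1$ independent vectors $Ab,\dots,A^{m-1}b$ span $\mathcal R(A)$, so $A\mathcal K_{m-1}=A\mathcal K_m=\mathcal R(A)$. In (ii), $A\mathcal K_m^*=\mathcal R(A)$. In either case the search space supplies every residual that $\mathbb R^n$ does. $\square$

Part (i) contains [2, Theorem 2.2], with breakdown at step $m$ understood as at the start of Section 2 of [2], namely $\dim\mathcal K_m=\dim\mathcal K_{m+1}=m$. Part (ii) is [2, Theorem 3.3] with an added hypothesis on $A\mathcal K_m^*$. This amended form is known: it is recorded by Morikuni and Rozložník [9, Section 2], and we recall it as due to Cao and Wang [3]. The added hypothesis cannot be omitted.

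**Example 4.1.** Let

$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$

The system is inconsistent, $A$ has rank one, and RRGMRES breaks down at step 2 because $Ab\neq0$ and $A^2b=0$. Every RRGMRES iterate has residual norm $\sqrt2$, whereas $x=(1,0)^{\mathrm T}$ has residual norm $1$.

## 5. Conclusion

For a range symmetric matrix, the linear relation that stops the RRGMRES method already displays the least-squares residual. One cancellation turns it into a formula for the minimal norm solution, and the only property of the matrix that is used is the orthogonality of its range and null space. The formula serves as a proof in exact arithmetic and is not proposed as a numerical algorithm.
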